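\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\bG}{\bm{\Gamma}}
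\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Deff}{D^{\mathrm{eff}}}
\newcommand{\ev}{\mathrm{err}_{\mathrm{var}}}
\newcommand{\eb}{\mathrm{err}_{\mathrm{bias}}}

\title{Forgetting in Continual Linear Regression by Time Reversal:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Ji, Wang and Xu (2024) bound the forgetting of stochastic gradient descent (SGD) on a sequence of linear regression tasks by a variance term plus a bias term. We give a short analysis of this problem under the same assumptions. The method is to send a test vector backward through the data and telescope its squared norm. It proves their variance upper bound at full strength, with a better constant and for covariance matrices that need not commute. It also determines the variance error within a factor of two. Their bias bounds, both upper and lower, are false as stated, so their theorems cannot be proved verbatim. We give Gaussian counterexamples and prove corrected bounds by the same method. For commuting covariances and noisy labels, the corrected theorem implies their upper bound on total forgetting once the sample size passes an explicit threshold.
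\end{abstract}

\section{Introduction}

A model trained on one task after another may lose what it learned earlier, an effect known as \emph{catastrophic forgetting} \citep{mccloskey}. Linear regression is a basic setting in which to quantify this loss. \citet{ding} study $M$ regression tasks with a common optimal parameter and different input distributions, each trained for $N$ steps of constant-step SGD. Their main result (Theorem~3.1 there) is an upper bound on forgetting in terms of the spectra of the tasks, and their Theorem~3.2 is a companion lower bound. The proofs evolve the second moment of the iterates under fourth-order operators, and then follow how the fluctuations created by one task feed into the later ones.

We show that this bookkeeping can be avoided. Our contributions are the following.

First, we prove the variance upper bound of \citet{ding} for the whole range of step sizes and for arbitrary covariance matrices. Their statement has this generality, but their computations treat all covariances as diagonal in one ordered basis. The stochastic part of our proof consists of one orthogonal expansion and one telescoping sum.

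Second, we show that their two bias bounds are false. The upper bound already fails for one task in dimension one. We therefore do not prove their theorems as printed, and no proof of them exists.

Finally, we prove replacement bias bounds with no added hypothesis. The upper bound needs only one more observation: noiseless SGD on a fixed task never more than doubles its expected risk. As a corollary, we obtain an explicit regime in which the original bound on total forgetting is valid.

\subsection{Related Work}

\textbf{Covariate Shift.}
\citet{wu} analyze pretraining followed by finetuning, a two-task problem, with geometrically decaying step sizes. In their upper bound the initial error acts as additional label noise. Our corrected bias bound has the same form.

\medskip\noindent\textbf{SGD Analysis.}
The operator method used by \citet{ding} comes from \citet{jain} and \citet{zou}. The simplest version we know is that of \citet{meterez}, who treat one task and keep only the diagonal of the second moment in the eigenbasis of the covariance. \citet{zhao} sharpen the bounds for tail-averaged SGD through a Volterra recursion. Their Proposition~4.7 exhibits, for tail averaging, the two mechanisms behind our counterexamples to the upper bound: the fourth moment changes exponential rates, and error leaks from fast directions into slow ones.

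Our tools are classical. Expansions of the error in products of random matrices appear in \citet{aguech} and \citet{bach}, and the latter also use the one-step decrease of the squared norm. The comparison step in Lemma~\ref{lem:spectral} is the regret argument of \citet{cesa}. What we add is to apply these inequalities to the time-reversed process across all tasks at once, and to deduce the bias bound from approximate monotonicity.

\medskip\noindent\textbf{Theoretical Studies in Continual Learning.}
\citet{evron22} and \citet{lin} analyze forgetting when every task is fitted exactly. \citet{evron25} and \citet{schliserman} obtain rates for random task orders from last-iterate bounds for SGD. Here the order is fixed, the labels may be noisy, and each sample is used once.

\medskip\noindent\textbf{Notations.}
We write $\langle\bA,\bS\rangle=\tr(\bA^\top\bS)$ and $\|\bu\|_{\bS}^2=\bu^\top\bS\bu$. The Euclidean norm is $\|\cdot\|$, the standard basis is $(\be_i)$, and $\preceq$ is the positive semidefinite (PSD) order.

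\section{Preliminaries}

Training lasts $T=MN$ steps. Task $m$ occupies the block $\TT_m=\{(m-1)N+1,\dots,mN\}$, and $m(t)$ is the task of step $t$. The samples $(\bx_t,y_t)\in\mathbb{R}^d\times\mathbb{R}$ are independent, with law $\mathcal{D}_m$ for $t\in\TT_m$. No relation between $d$ and $N$ is assumed.

\begin{definition}[Data covariance]
Let $\bH_m=\E_{\mathcal{D}_m}[\bx\bx^\top]=\sum_i\lambda_m^i\bv_m^i(\bv_m^i)^\top$, with orthonormal eigenvectors and $\lambda_m^1\ge\lambda_m^2\ge\cdots$. Put $\bL=\sum_m\bH_m$ and $\Lambda^i=\sum_m\lambda_m^i$. The tasks are \emph{aligned} if the $\bv_m^i$ can be chosen independent of $m$.
\end{definition}

\begin{assumption}[Fourth moment conditions]\label{asm:fourth}
The inputs have finite fourth moments. For each task $m$ and every PSD matrix $\bS$:
\begin{itemize}
\item[(A)] $\E_{\mathcal{D}_m}[\bx\bx^\top\bS\bx\bx^\top]\preceq\alpha_m\tr(\bH_m\bS)\,\bH_m$;
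\item[(B)] $\E_{\mathcal{D}_m}[\bx\bx^\top\bS\bx\bx^\top]-\bH_m\bS\bH_m\succeq\beta_m\tr(\bH_m\bS)\,\bH_m$.
\end{itemize}
Here $\alpha_m,\beta_m>0$ are constants. Upper bounds use (A), and lower bounds use (B).
\end{assumption}

\begin{remark}\label{rem:moment}
Centered Gaussian inputs satisfy both conditions with $\alpha_m=3$ and $\beta_m=1$. Let $R^2=\max_m\alpha_m\tr(\bH_m)$. Jensen's inequality and (A) with $\bS=\bI$ give
\begin{equation}\label{eq:R}
\bH_m^2\preceq\E_{\mathcal{D}_m}[\|\bx\|^2\bx\bx^\top]\preceq R^2\bH_m .
\end{equation}
In particular, $\eta\le1/R^2$ implies $\eta\bH_m\preceq\bI$.
\end{remark}

\begin{assumption}[Well-specified noise]\label{asm:noise}
We have $y_t=\bx_t^\top\bw^*+z_t$, where $z_t\sim\mathcal{N}(0,\sigma^2)$ is independent of $\bx_t$.
\end{assumption}

\paragraph{Continual Learning via SGD.}
From a fixed $\bw_0$, SGD with step size $\eta>0$ sets $\bw_t=\bw_{t-1}-\eta(\bx_t^\top\bw_{t-1}-y_t)\bx_t$. Write $\bA_m=\bI-\eta\bH_m$. The error $\bu_t=\bw_t-\bw^*$ and its mean $\bar\bu_t$ satisfy
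\begin{equation}\label{eq:sgd}
\bu_t=(\bI-\eta\bx_t\bx_t^\top)\bu_{t-1}+\eta z_t\bx_t,
\qquad
\bar\bu_t=\bA_{m(t)}\bar\bu_{t-1}.
\end{equation}
With $\mathcal{L}_m(\bw)=\frac12\E_{\mathcal{D}_m}(\bx^\top\bw-y)^2$, \emph{forgetting} is the expected average excess risk
\[
G(M)=\frac1M\sum_{m=1}^M\E\big[\mathcal{L}_m(\bw_T)-\mathcal{L}_m(\bw^*)\big]=\frac1{2M}\E\|\bu_T\|_{\bL}^2 .
\]
This is the quantity analyzed by \citet{ding}; see their Lemma~A.2. As there, $\ev$ is its value when $\bw_0=\bw^*$, and $\eb$ is its value when $\sigma=0$.

\section{Main Results}

Put $\rho=\eta R^2$ and $\theta_m^i=\min\{1,N\eta\lambda_m^i\}$. The spectral quantities of \citet{ding} are
\[
\Gamma^i_{(p,q)}=\prod_{j=p}^q(1-\eta\lambda_j^i)^{2N},\qquad
\bU_m=\sum_i\theta_m^i\bv_m^i(\bv_m^i)^\top,\qquad
\Deff=\sum_{m=1}^M\sum_i\Gamma^i_{(m+1,M)}\theta_m^i\Lambda^i .
\]
Thus $\bU_m$ is their $\bU_{k_m^*}$, and $\Deff$ is the sum over tasks of their $\Deff_1$. Under Assumptions~\ref{asm:fourth}(A) and~\ref{asm:noise}, with $\rho\le1$, their main theorem asserts that
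\begin{equation}\label{eq:claim}
\begin{aligned}
G(M)\le{}&\frac{\eta\sigma^2}{1-\rho}\cdot\frac{\Deff}{M}+\frac1M\|\bu_0\|^2_{\bG\bL}\\
&+\frac1M\sum_{m=1}^M\bigg[\frac{2\alpha_m\eta^2(\Deff_{2,m}+\Phi_m\Deff_{3,m})}{1-\eta\alpha_m\tr(\bH_m)}\|\bu_0\|_{\bU_m}^2
+\alpha_m\eta\|\bu_0\|^2_{\bG\bL(\bH_m+\Phi_m\bI)\bU_m}\bigg].
\end{aligned}
\end{equation}
The first term is their bound on $\ev$, and the rest is their bound on $\eb$. Here
\[
\bG=\prod_{m=1}^M\bA_m^{2N},\qquad
\Deff_{2,m}=\sum_i\Gamma^i_{(1,M)}(\lambda_m^i)^2\theta_m^i\Lambda^i,\qquad
\Deff_{3,m}=\sum_i\Gamma^i_{(m,M)}\lambda_m^i\theta_m^i\Lambda^i,
\]
and $\Phi_m\ge0$ is a sum over the tasks before $m$, so that $\Phi_1=0$.\footnote{We resolve two misprints in the direction that enlarges the right side of \eqref{eq:claim}. The printed sums run over $i<k_m^*$ and $i>k_m^*$, where $k_m^*=\max\{i:N\eta\lambda_m^i\ge1\}$; we include $i=k_m^*$ in the first. The last printed term has a free task index $k$; we sum over it.}

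Our bounds use the propagator of the mean and three quantities derived from the mean dynamics:
\[
\bP=\bA_M^N\cdots\bA_1^N,\qquad
D=\langle\bL,\bI-\bP\bP^\top\rangle,\qquad
b_m=\|\bar\bu_{(m-1)N}\|_{\bU_m}^2,\qquad
B=\max_m\alpha_mb_m .
\]
All are explicit, since $\bar\bu_{mN}=\bA_m^N\cdots\bA_1^N\bu_0$. For the step sizes considered below, $b_m\le\|\bu_0\|^2$.

\begin{theorem}[Upper Bound]\label{thm:up}
Suppose that Assumptions~\ref{asm:fourth}(A) and~\ref{asm:noise} hold and that $\eta\le1/R^2$. Then $G(M)=\ev+\eb$, where
\[
\ev\le\frac{\eta\sigma^2}{M}\cdot\frac{D}{2(2-\rho)},
\qquad
\eb\le\frac{\|\bP\bu_0\|_{\bL}^2}{2M}+\frac{2B}{MN}\cdot\frac{D}{2(2-\rho)} .
\]
Moreover,
\begin{equation}\label{eq:compare}
\frac{D}{2(2-\rho)}\le\frac{\Deff}{3/2-\rho}.
\end{equation}
\end{theorem}

By \eqref{eq:compare}, the variance bound in \eqref{eq:claim} holds with $3/2-\rho$ in place of $1-\rho$, so it stays finite at $\eta=1/R^2$. The weights in the bias terms of \eqref{eq:claim} are PSD when the covariances commute, but not in general. In the commuting case we recover the whole inequality for large $N$.

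\begin{corollary}\label{cor:original}
In the setting of Theorem~\ref{thm:up}, suppose that the $\bH_m$ commute, that $\rho<1$, and that $N\eta\sigma^2\ge4B$. Then \eqref{eq:claim} holds, even with its second line deleted.
\end{corollary}

\begin{proof}
Commutativity gives $\|\bP\bu_0\|_{\bL}^2=\|\bu_0\|_{\bG\bL}^2$. The other two terms of Theorem~\ref{thm:up} sum to at most $\frac32\eta\sigma^2\Deff/(M(3/2-\rho))$, and $\frac32/(3/2-\rho)\le1/(1-\rho)$.
\end{proof}

For the lower bound, let $\bP_m=\bA_M^N\cdots\bA_{m+1}^N$, with $\bP_M=\bI$, and let $\bQ_m=\bP_m^\top\bL\bP_m$. For aligned tasks, $\langle\bQ_m,\bU_m\rangle$ is the $m$-th summand of $\Deff$.

\begin{theorem}[Lower Bound]\label{thm:low}
Suppose that Assumptions~\ref{asm:fourth}(B) and~\ref{asm:noise} hold and that $\eta\bH_m\preceq\bI$ for all $m$. Then $G(M)=\ev+\eb$, where
\begin{align*}
\ev&\ge\frac{\eta\sigma^2}{M}\cdot\frac D4,\\
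\eb&\ge\frac{\|\bP\bu_0\|_{\bL}^2}{2M}
+\frac{\eta}{5M}\sum_{m=1}^M\beta_m\max\Big\{\|\bar\bu_{mN}\|_{\bH_m}^2\langle\bQ_m,\bU_m\rangle,\;
b_m\langle\bQ_m,\bH_m\bA_m^{2N}\rangle\Big\}.
\end{align*}
For aligned tasks, $D\ge\frac45\Deff$.
\end{theorem}

The two variance bounds differ by the factor $2/(2-\rho)\le2$. When $N\eta\sigma^2\ge4B$, the two bounds on $G(M)$ differ by a factor of at most $3$. Neither statement requires commutativity.

For aligned tasks we get $\ev\ge\eta\sigma^2\Deff/(5M)$. The coefficient printed by \citet{ding} is $9\eta^2/20$ in place of $\eta/5$, so their variance lower bound follows in this case when $\eta\le4/9$. Some restriction on $\eta$ is necessary: the rescaling $(\bx,\bw,\eta)\mapsto(c\bx,\bw/c,\eta/c^2)$ preserves $\ev$ but divides $\eta^2\Deff$ by $c^2$.

Both theorems are proved in Appendices~\ref{app:support}--\ref{app:bias}.

\section{Discussion}

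We first explain why the original bias bounds had to be changed. We then compare proofs and draw a consequence for task ordering.

\subsection{Technical Understanding Under Simplified Cases}

The lower bound in Theorem~3.2 of \citet{ding} is, for aligned tasks, a sum of nonnegative terms. It implies that for each $m$,
\begin{equation}\label{eq:claimlow}
G(M)\ge\frac{\beta_m^2\eta^2}{25M}\,\Deff_{2,m}\|\bu_0\|_{\bU_m}^2 .
\end{equation}

\begin{proposition}[Counterexamples]\label{prop:counter}
Each of the following fails by an unbounded factor, already for aligned Gaussian tasks with $\rho\le1/2$:
\begin{itemize}
\item[(i)] the upper bound \eqref{eq:claim}, with $M=d=1$;
\item[(ii)] the upper bound \eqref{eq:claim} with all factors $\bG$ and $\Gamma^i_{(p,q)}$ removed from its second line;
\item[(iii)] the lower bound \eqref{eq:claimlow}, with $M=d=2$.
\end{itemize}
\end{proposition}

\begin{proof}
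Take centered Gaussian inputs, $\eta=1/12$, $\sigma=0$, $\bu_0=\be_1$ and $N\ge12$. All covariances below have trace at most $2$, so $\rho\le1/2$.

(i) Let $\bH_1=1$. By independence,
\[
G(1)=\tfrac12(1-2\eta+3\eta^2)^N=\tfrac12(123/144)^N .
\]
The right side of \eqref{eq:claim} equals $(1+\frac1{18}+\frac14)(121/144)^N$. This is smaller for every $N\ge100$, and the ratio is exponential in $N$.

(ii) Let $M=1$, $N\ge12^4$, $d=N+1$ and $\bH_1=\diag(N^{-3/4},N^{-1},\dots,N^{-1})$. Then $\theta_1^1=b_1=1$. Theorem~\ref{thm:low} and Bernoulli's inequality give
\[
G(1)\ge\frac1{60}\tr(\bH_1^2\bA_1^{2N})\ge\frac1{60N}\Big(1-\frac1{12N}\Big)^{2N}\ge\frac1{72N}.
\]
The first line of \eqref{eq:claim} is at most $\exp(-N^{1/4}/6)$. With the contraction factors removed, the two terms of the second line are $O(\tr(\bH_1^3))=O(N^{-2})$ and $N^{-3/2}/4$.

(iii) Let $\bH_1=\diag(1,0)$ and $\bH_2=\diag(1,1/N)$. As in (i), $\E\|\bu_N\|^2=(123/144)^N$. By \eqref{eq:R}, $\E(\bI-\eta\bx_t\bx_t^\top)^2\preceq\bI$, so the second task does not increase $\E\|\bu_t\|^2$. Hence $G(2)\le\frac12(123/144)^N$. On the other hand $\|\bu_0\|_{\bU_2}^2=1$, and the index $i=2$ alone gives $\Deff_{2,2}\ge\frac5{72}N^{-3}$.
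\end{proof}

For fixed $N$, all these quantities are continuous in $\sigma$, so the violations persist for small $\sigma>0$. Part (ii) shows that changing constants or contraction factors does not repair the second line of \eqref{eq:claim}. In that example Theorem~\ref{thm:up} gives $G(1)\le\exp(-N^{1/4}/6)+4/N$, so our replacement term has the right order there. It is not sharp on every noiseless instance: in (i) it is of order $1/N$, while the true decay is exponential.

\subsection{Comparison with Existing Work}

Three steps in Appendix~C of \citet{ding} are invalid. The fluctuation created during task $m$ is contracted by all of tasks $m,\dots,M$, although only tasks $m+1,\dots,M$ come after it. Operators belonging to different tasks are reordered. Products of two spectral sums are replaced by single sums.

Apart from these steps, the length of the existing arguments has a common cause. They propagate the error with the deterministic matrices $\bA_m$, so the noise injected at each step depends on the unknown current error. This feedback must then be controlled. \citet{zou} and \citet{ding} use a preliminary bound on the variance iterates and summation lemmas for the bias iterates. \citet{meterez} carry out the same two steps on diagonals, which ties the argument to one eigenbasis. \citet{zhao} absorb the feedback under a spectral condition, and obtain matching bounds for one task with tail averaging.

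We propagate with the random matrices $\bI-\eta\bx_t\bx_t^\top$ instead. The injected noise then depends only on the known mean path. All feedback is carried by a single backward process, whose total loss telescopes regardless of which task supplies each sample. The proof therefore needs no operator calculus, no induction over tasks and no common eigenbasis. Beyond elementary inequalities, the only outside results are two textbook facts on majorization. They serve only to express $D$ in the original notation when the tasks are not aligned.

\subsection{The Impact of Task Ordering on Forgetting}

Suppose the covariances commute. Then $\bP$ and $D$ do not depend on the order of the tasks, so reordering changes $\ev$ by a factor of at most $2/(2-\rho)$. For $\sigma>0$, it changes $G(M)$ by a factor of at most
\[
\frac{2}{2-\rho}\Big(1+\frac{2\max_m\alpha_m\,\|\bu_0\|^2}{N\eta\sigma^2}\Big).
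\]
\citet{ding} argue that, for large samples, placing tasks with large eigenvalues late increases forgetting. For one-pass SGD with commuting covariances, the display limits the size of any such effect. It is negligible when $\rho$ is small and $N\eta\sigma^2$ is large compared with $\max_m\alpha_m\|\bu_0\|^2$.

\section{Conclusion}

Running a test vector backward through the data reduces the analysis of forgetting to a telescoping sum. This proves the variance upper bound of \citet{ding} in its stated generality. Their bias bounds are false, and the same argument gives valid replacements under the original assumptions. Our upper and lower bounds agree within a constant factor when $N\eta\sigma^2\ge4B$. We do not close the gap between them in the low-noise regime.

\begin{thebibliography}{99}

\bibitem[Aguech et~al.(2000)]{aguech}
R.~Aguech, E.~Moulines, and P.~Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. \emph{SIAM Journal on Control and Optimization}, 39(3), 2000.

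\bibitem[Bach and Moulines(2013)]{bach}
F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In \emph{NeurIPS}, 2013.

\bibitem[Cesa-Bianchi et~al.(1996)]{cesa}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Transactions on Neural Networks}, 7(3), 1996.

\bibitem[Ding et~al.(2024)]{ding}
M.~Ding, K.~Ji, D.~Wang, and J.~Xu. Understanding forgetting in continual learning with linear regression. In \emph{ICML}, 2024. arXiv:2405.17583.

\bibitem[Evron et~al.(2022)]{evron22}
I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro, and D.~Soudry. How catastrophic can catastrophic forgetting be in linear regression? In \emph{COLT}, 2022.

\bibitem[Evron et~al.(2025)]{evron25}
I.~Evron, R.~Levinstein, M.~Schliserman, U.~Sherman, T.~Koren, D.~Soudry, and N.~Srebro. From continual learning to SGD and back: Better rates for continual linear models. arXiv:2504.04579, 2025.

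\bibitem[Jain et~al.(2018)]{jain}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, and A.~Sidford. Parallelizing stochastic gradient descent for least squares regression: Mini-batching, averaging, and model misspecification. \emph{Journal of Machine Learning Research}, 18, 2018.

\bibitem[Lin et~al.(2023)]{lin}
S.~Lin, P.~Ju, Y.~Liang, and N.~Shroff. Theory on forgetting and generalization of continual learning. In \emph{ICML}, 2023.

\bibitem[Marshall et~al.(2011)]{marshall}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.

\bibitem[McCloskey and Cohen(1989)]{mccloskey}
M.~McCloskey and N.~J. Cohen. Catastrophic interference in connectionist networks: The sequential learning problem. \emph{Psychology of Learning and Motivation}, 24, 1989.

\bibitem[Meterez et~al.(2025)]{meterez}
A.~Meterez, D.~Morwani, C.-A. Oncescu, J.~Wu, C.~Pehlevan, and S.~Kakade. A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535, 2025.

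\bibitem[Schliserman and Koren(2026)]{schliserman}
M.~Schliserman and T.~Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

\bibitem[Wu et~al.(2022)]{wu}
J.~Wu, D.~Zou, V.~Braverman, Q.~Gu, and S.~M. Kakade. The power and limitation of pretraining-finetuning for linear regression under covariate shift. In \emph{NeurIPS}, 2022. arXiv:2208.01857.

\bibitem[Zhao et~al.(2026)]{zhao}
Q.~Zhao, X.~Li, and Q.~Gu. Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383, 2026.

\bibitem[Zou et~al.(2021)]{zou}
D.~Zou, J.~Wu, V.~Braverman, Q.~Gu, and S.~M. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. In \emph{COLT}, 2021. arXiv:2103.12692.

\end{thebibliography}

\appendix

\section{Support Lemmas}\label{app:support}

Throughout the appendices, $\mathbf{0}\preceq\bA_m\preceq\bI$, by Remark~\ref{rem:moment} or by hypothesis. Fix a test vector $\bq\in\mathbb{R}^d$ and run noiseless SGD from it on the training inputs in reverse order:
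\[
\bq_T=\bq,\qquad\bq_{t-1}=(\bI-\eta\bx_t\bx_t^\top)\bq_t .
\]
The vector $\bq_t$ depends only on the samples after step $t$. Its mean satisfies $\bar\bq_{t-1}=\bA_{m(t)}\bar\bq_t$, so $\bar\bq_{mN}=\bP_m^\top\bq$ and $\bar\bq_0=\bP^\top\bq$. Define
\[
f_t=\eta\|\bar\bu_{t-1}\|_{\bH_{m(t)}}^2,\qquad
g_t=\eta\,\E\|\bq_t\|_{\bH_{m(t)}}^2,\qquad
\bar g_t=\eta\|\bar\bq_t\|_{\bH_{m(t)}}^2,\qquad
\Delta=\|\bq\|^2-\|\bar\bq_0\|^2 .
\]
Jensen's inequality gives $\bar g_t\le g_t$.

\begin{lemma}[Time reversal]\label{lem:reverse}
There are numbers $r_t\ge0$, which do not depend on $\sigma$ and vanish when $\bu_0=\mathbf{0}$, such that
\[
\E\langle\bq,\bu_T\rangle^2=\langle\bq,\bP\bu_0\rangle^2+\eta\sigma^2\sum_{t=1}^Tg_t+\sum_{t=1}^Tr_t .
\]
Condition (A) gives $r_t\le\alpha_{m(t)}f_tg_t$, and condition (B) gives $r_t\ge\beta_{m(t)}f_tg_t$.
\end{lemma}

\begin{proof}
Write $\bH=\bH_{m(t)}$ and $\bm\xi_t=z_t\bx_t-(\bx_t\bx_t^\top-\bH)\bar\bu_{t-1}$. This vector has mean zero and depends only on sample $t$. By \eqref{eq:sgd},
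\[
\bu_t-\bar\bu_t=(\bI-\eta\bx_t\bx_t^\top)(\bu_{t-1}-\bar\bu_{t-1})+\eta\bm\xi_t .
\]
Take the inner product with $\bq_t$ and telescope:
\[
\langle\bq,\bu_T-\bar\bu_T\rangle=\eta\sum_{t=1}^T\langle\bq_t,\bm\xi_t\rangle .
\]
The $t$-th summand has mean zero given the samples after step $t$, and those samples determine all later summands. The summands are therefore centered and orthogonal. With $\bS=\bar\bu_{t-1}\bar\bu_{t-1}^\top$,
\[
\E[\bm\xi_t\bm\xi_t^\top]=\sigma^2\bH+\mathbf{K}_t,
\qquad
\mathbf{K}_t=\E[\bx_t\bx_t^\top\bS\bx_t\bx_t^\top]-\bH\bS\bH\succeq\mathbf{0}.
\]
Since $\bq_t$ is independent of $\bm\xi_t$, the identity holds with $r_t=\eta^2\,\E\|\bq_t\|_{\mathbf{K}_t}^2$. The two bounds follow from (A) and (B), because $\eta\tr(\bH\bS)=f_t$.
\end{proof}

\begin{lemma}[Total backward loss]\label{lem:energy}
Under (A) and $\rho\le1$, we have $\sum_{t=1}^Tg_t\le\Delta/(2-\rho)\le\|\bq\|^2$.
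\end{lemma}

\begin{proof}
Expanding the square and using \eqref{eq:R},
\[
\E\|\bq_{t-1}\|^2=\E\|\bq_t\|^2-2g_t+\eta^2\,\E\big[\|\bx_t\|^2(\bx_t^\top\bq_t)^2\big]\le\E\|\bq_t\|^2-(2-\rho)g_t .
\]
Sum over $t$ and use $\E\|\bq_0\|^2\ge\|\bar\bq_0\|^2$.
\end{proof}

Below, $\sum_{\bq}$ denotes the sum over the columns $\bq$ of $\bL^{1/2}$, so that $\sum_{\bq}\bq\bq^\top=\bL$. Lemma~\ref{lem:reverse} shows that $G(M)=\ev+\eb$, and we have
\begin{equation}\label{eq:decomp}
\ev=\frac{\eta\sigma^2}{2M}\sum_{\bq}\sum_tg_t,\qquad
\eb=\frac1{2M}\Big(\|\bP\bu_0\|_{\bL}^2+\sum_{\bq}\sum_tr_t\Big),\qquad
\sum_{\bq}\Delta=D .
\end{equation}

We also record a scalar estimate. For $s\in[0,1]$, the geometric sum $w=\sum_{n=0}^{N-1}s(1-s)^{2n}$ satisfies $(2-s)w=1-(1-s)^{2N}$ and $w\le\min\{1,Ns\}$. By concavity, $1-(1-s)^{2N}\ge1-e^{-2Ns}\ge(1-e^{-2})\min\{1,Ns\}$. With $\bW_m=\eta\sum_{n=0}^{N-1}\bH_m\bA_m^{2n}$, it follows that
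\begin{equation}\label{eq:scalar}
\tfrac45\bU_m\preceq\bI-\bA_m^{2N}\preceq2\bW_m\preceq2\bU_m .
\end{equation}
On each block $\TT_m$, the sequence $f_t$ is nonincreasing, and
\begin{equation}\label{eq:f}
\tfrac25b_m\le\sum_{t\in\TT_m}f_t=\|\bar\bu_{(m-1)N}\|_{\bW_m}^2\le b_m .
\end{equation}

\section{Variance Error}\label{app:var}

\subsection{Upper Bound}

Lemma~\ref{lem:energy} and \eqref{eq:decomp} give $\ev\le\eta\sigma^2D/(2M(2-\rho))$, which is the variance bound of Theorem~\ref{thm:up}.

It remains to compare $D$ with $\Deff$. Let $D_0=\sum_i\Lambda^i(1-\Gamma^i_{(1,M)})$, which equals $D$ for aligned tasks. The telescoping identity
\[
1-\Gamma^i_{(1,M)}=\sum_{m=1}^M\Gamma^i_{(m+1,M)}\big(1-(1-\eta\lambda_m^i)^{2N}\big)
\]
and \eqref{eq:scalar} give
\begin{equation}\label{eq:D0}
\tfrac45\Deff\le D_0\le2\Deff .
\end{equation}
This proves \eqref{eq:compare} for aligned tasks. Together with the next lemma, it proves \eqref{eq:compare} in general.

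\begin{lemma}\label{lem:spectral}
Under (A) and $\rho\le1$, we have $D/(2-\rho)\le D_0/(3/2-\rho)$.
\end{lemma}

\begin{proof}
Let $\bq$ be a unit eigenvector of $\bL$ with eigenvalue $\mu$. Put $c=2N\eta$ and $\bp=\bq/(1+c\mu)$. Since $\bq-\bar\bq_0=\eta\sum_t\bH_{m(t)}\bar\bq_t$,
\begin{align*}
\Delta&=\|\bq-\bp\|^2-\|\bar\bq_0-\bp\|^2+2\eta\sum_t\bp^\top\bH_{m(t)}\bar\bq_t\\
&\le\|\bq-\bp\|^2+c\|\bp\|_{\bL}^2+\frac12\sum_t\bar g_t
\;\le\;\frac{c\mu}{1+c\mu}+\frac{\Delta}{2(2-\rho)} .
\end{align*}
The first inequality uses $2\bp^\top\bH\bar\bq_t\le2\|\bp\|_{\bH}^2+\frac12\|\bar\bq_t\|_{\bH}^2$. The second uses $\bar g_t\le g_t$ and Lemma~\ref{lem:energy}. Multiply by $\mu$ and sum over an orthonormal eigenbasis of $\bL$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. This gives
\[
\frac{3/2-\rho}{2-\rho}\,D\le\sum_i\phi(\mu_i),\qquad\text{where }\phi(\mu)=\frac{c\mu^2}{1+c\mu}\text{ is convex on }[0,\infty).
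\]
We now use two standard facts \citep{marshall}. By Ky Fan's inequality, the sum of the $k$ largest eigenvalues of a symmetric matrix is subadditive. Thus $\sum_{i\le k}\mu_i\le\sum_{i\le k}\Lambda^i$ for all $k$, with equality at $k=d$. By the Hardy--Littlewood--P\'olya inequality, this relation between nonincreasing sequences implies $\sum_i\phi(\mu_i)\le\sum_i\phi(\Lambda^i)$ for every convex $\phi$.

Finally, $\Gamma^i_{(1,M)}\le e^{-c\Lambda^i}\le1/(1+c\Lambda^i)$, so $\phi(\Lambda^i)\le\Lambda^i(1-\Gamma^i_{(1,M)})$. Summing over $i$ completes the proof.
\end{proof}

\subsection{Lower Bound}

Since $\bI-\bA_m^2\preceq2\eta\bH_m$, we have $\|\bar\bq_t\|^2-\|\bar\bq_{t-1}\|^2\le2\bar g_t\le2g_t$. Summing gives $\sum_tg_t\ge\Delta/2$, and \eqref{eq:decomp} yields $\ev\ge\eta\sigma^2D/(4M)$. For aligned tasks, $D=D_0\ge\frac45\Deff$ by \eqref{eq:D0}.

\section{Bias Error}\label{app:bias}

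\subsection{Upper Bound}

\begin{lemma}[Approximate monotonicity]\label{lem:mono}
Under (A) and $\rho\le1$, if $s\le t$ lie in the same block, then $g_s\le2g_t$.
\end{lemma}

\begin{proof}
Consider $n\ge1$ noiseless SGD steps on task $m$ alone, taking a fixed error $\bu$ to a random error $\bu'$. For this run, every $f_j$ is at most $\eta\|\bu\|_{\bH_m}^2$. Lemmas~\ref{lem:reverse} and~\ref{lem:energy}, applied to this run with test vector $\bp$, give
\[
\E\langle\bp,\bu'\rangle^2\le\langle\bp,\bA_m^n\bu\rangle^2+\alpha_m\eta\|\bu\|_{\bH_m}^2\|\bp\|^2 .
\]
Summing over the columns $\bp$ of $\bH_m^{1/2}$ yields
\[
\E\|\bu'\|_{\bH_m}^2\le\big(1+\alpha_m\eta\tr(\bH_m)\big)\|\bu\|_{\bH_m}^2\le2\|\bu\|_{\bH_m}^2 .
\]
For $s<t$ in $\TT_m$, the vector $\bq_s$ is obtained from $\bq_t$ by such a run, on the inputs $\bx_t,\dots,\bx_{s+1}$. These are independent of $\bq_t$, so conditioning on $\bq_t$ proves the lemma.
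\end{proof}

On the block $\TT_m$, let $h_t=\max\{g_s:s\in\TT_m,\ s\le t\}$. Then $h_t$ is nondecreasing and $g_t\le h_t\le2g_t$. Since $f_t$ is nonincreasing, $\sum_{s,t\in\TT_m}(f_s-f_t)(h_s-h_t)\le0$. Expanding this gives Chebyshev's sum inequality, the second step in
\begin{equation}\label{eq:block}
\sum_{t\in\TT_m}r_t\le\alpha_m\sum_{t\in\TT_m}f_th_t
\le\frac{\alpha_m}{N}\sum_{t\in\TT_m}f_t\sum_{t\in\TT_m}h_t
\le\frac{2\alpha_mb_m}{N}\sum_{t\in\TT_m}g_t .
\end{equation}
The first step is Lemma~\ref{lem:reverse}, and the last uses \eqref{eq:f}. Sum over $m$ and apply Lemma~\ref{lem:energy}:
\begin{equation}\label{eq:total}
\sum_{t=1}^Tr_t\le\frac{2B}{N}\cdot\frac{\Delta}{2-\rho}.
\end{equation}
Substituting in \eqref{eq:decomp} completes the proof of Theorem~\ref{thm:up}.\qed

\subsection{Lower Bound}

Let $t=mN-n$ with $0\le n<N$. Then $\bar\bq_t=\bA_m^n\bP_m^\top\bq$, so
\[
a_t:=\sum_{\bq}\bar g_t=\eta\langle\bQ_m,\bH_m\bA_m^{2n}\rangle .
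\]
Lemma~\ref{lem:reverse} gives $\sum_{\bq}r_t\ge\beta_mf_ta_t$. We bound $\sum_{t\in\TT_m}f_ta_t$ from below in two ways.

First, $f_t\ge\eta\|\bar\bu_{mN}\|_{\bH_m}^2$, and $\sum_{t\in\TT_m}a_t=\langle\bQ_m,\bW_m\rangle\ge\frac25\langle\bQ_m,\bU_m\rangle$ by \eqref{eq:scalar}. Second, $a_t\ge\eta\langle\bQ_m,\bH_m\bA_m^{2N}\rangle$, and $\sum_{t\in\TT_m}f_t\ge\frac25b_m$ by \eqref{eq:f}. Hence
\[
\sum_{\bq}\sum_{t\in\TT_m}r_t\ge\frac{2\eta\beta_m}{5}\max\Big\{\|\bar\bu_{mN}\|_{\bH_m}^2\langle\bQ_m,\bU_m\rangle,\;b_m\langle\bQ_m,\bH_m\bA_m^{2N}\rangle\Big\}.
\]
Summing over $m$ and substituting in \eqref{eq:decomp} completes the proof of Theorem~\ref{thm:low}.\qed

\section{Extension Work}

Theorem~\ref{thm:up} takes a maximum over tasks, whereas \eqref{eq:claim} has one term per task and a cross-task correction. Our argument also gives a bound of the latter form. It keeps the contraction by earlier tasks through $b_m$, and the contraction by later tasks through $\bQ_m$.

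\begin{proposition}
Under the assumptions of Theorem~\ref{thm:up},
\[
\eb\le\frac{\|\bP\bu_0\|_{\bL}^2}{2M}+\frac{2}{MN}\sum_{m=1}^M\alpha_mb_m\Big(\langle\bQ_m,\bU_m\rangle+\frac{2\tr(\bU_m)}{N}\sum_{j>m}\alpha_j\langle\bQ_j,\bU_j\rangle\Big).
\]
\end{proposition}

\begin{proof}
Condition on $\bq_{mN}$ and apply Lemma~\ref{lem:energy} to task $m$ alone. With \eqref{eq:scalar}, this gives
\[
\sum_{t\in\TT_m}g_t\le2\,\E\|\bq_{mN}\|_{\bU_m}^2=2\|\bP_m^\top\bq\|_{\bU_m}^2+2\langle\bU_m,\operatorname{Cov}(\bq_{mN})\rangle .
\]
The vector $\bq_{mN}$ is the final error of noiseless SGD started at $\bq$ and run on tasks $M,\dots,m+1$. The mean of that run on entering task $j$ is $\bP_j^\top\bq$. Lemma~\ref{lem:reverse} and \eqref{eq:total}, applied to that run with an arbitrary test vector, show that
\[
\operatorname{Cov}(\bq_{mN})\preceq\frac2N\sum_{j>m}\alpha_j\|\bP_j^\top\bq\|_{\bU_j}^2\,\bI .
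\]
Insert both displays in \eqref{eq:block} and sum over $m$ and $\bq$. Since $\sum_{\bq}\|\bP_j^\top\bq\|_{\bU_j}^2=\langle\bQ_j,\bU_j\rangle$, the claim follows from \eqref{eq:decomp}.
\end{proof}

\end{document}
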